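\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\LARGE\bf Stage-wise Safety Has an Additive Price\\ in Multi-Agent Concave Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of $N$ agents repeatedly plays a common action and must keep its average expected reward, in every round, above $(1-\alpha)$ times that of a baseline. Afsharrad, Moradipari and Lall studied this problem for linear rewards and left nonlinear rewards open. We treat every continuous concave reward on a convex body in $\reals^d$, with values in $[0,1]$ and no smoothness or Lipschitz assumption. Our algorithm is safe in all rounds with high probability, and its expected regret is
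\[
\tilde O\big(d^{3/2}R\sqrt{T/N}\big)+\mathrm{poly}(d)\cdot\tilde O\big(R^2/(Nm^2)+D+1\big).
\]
Here $R$ is the noise level, $m$ is the safety margin, and $D$ is the network diameter. The leading term depends on neither the margin nor the graph, and its power of $d$ is the best published one for a single agent with no safety constraint. The algorithm uses only $\mathrm{poly}(d)\cdot\tilde O(1)$ distinct actions and communication phases. A lower bound shows that the dependence on $T,N,R,m$ and $D$ is optimal up to logarithms, on every graph.
\end{abstract}

\section{Introduction}

In a stage-wise conservative bandit problem, a learner tries to improve on a baseline action without ever doing much worse than it. Afsharrad, Moradipari and Lall \cite{AML} posed this problem for a network of agents who have different linear rewards and care about their average. They reached three conclusions: collaboration divides the regret by $\sqrt N$, local communication costs little, and safety affects only lower-order terms. They proposed nonlinear rewards as future work. We show that all three conclusions hold for concave rewards.

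Concave rewards describe a typical reason for wanting safety. A recommender that raises the frequency of a promotion may gain for a while and then lose sharply, at a point that it does not know in advance.

The linear argument cannot be carried over. After a short exploration period, a confidence ellipsoid for a linear reward certifies all good actions at once. Concavity gives a useful lower bound only on or near the convex hull of the actions already tested. The fastest concave bandit algorithms draw a new random action in every round, and testing each of these actions would multiply the regret by a power of $1/\alpha$. Their guarantees also treat the variation of the reward as noise, so they do not improve when $N$ observations are averaged.

We address both difficulties by reaching the fastest known rate with very few distinct actions. Each action can then be tested before use, repeated many times, and averaged over the network. The proof has two main ingredients. The first is a Newton method whose regret is logarithmic when its noise and bias are controlled by the current suboptimality (Lemma~\ref{lem:newton}). The second is a randomized convex surrogate that supplies such feedback. It is expensive to evaluate only where the Newton method is already paying a large regret (Lemmas~\ref{lem:env} and~\ref{lem:episode}).

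\subsection{Previous work}

\textbf{Convex Bandits.}
Without safety constraints, Agarwal et al.\ \cite{AFHKR} obtained regret $\mathrm{poly}(d)\sqrt T$, and \cite{LG21} reduced the power of $d$. The best published bound we know is $\tilde O(d^{3/2}\sqrt T)$ for unit noise. It is due to Lattimore and Gy\"orgy \cite{LG23} on $\reals^d$ and to Fokkema et al.\ \cite{FHLM} on convex bodies. Rajaraman and Han \cite{RH} proved a lower bound of order $d^{4/3}\sqrt T$, up to logarithms.

\textbf{Conservativeness.}
Cumulative baseline constraints come from \cite{WSLS,KGAV}. Stage-wise constraints were studied for linear rewards in \cite{KB,MTA}. When no positive lower bound on the baseline's gap is known, the bounds of \cite{MTA,AML} on the number of conservative rounds grow as $\alpha^{-4}$. The nonlinear results of \cite{PGB} depend on the eluder dimension, which is not polynomial in $d$ for concave functions.

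\textbf{Safe Optimization.}
Our constraint is an instance of an unknown convex constraint. For smooth problems with such a constraint and stochastic gradients, the methods of \cite{UAKK} and \cite{UL} need $\tilde O(\epsilon^{-6})$ and $\tilde O(\epsilon^{-4})$ samples to reach accuracy $\epsilon$. SafeOpt \cite{SGBK} relies on a kernel model. For a general unknown constraint, even a linear one, the inverse margin multiplies $\sqrt T$ in the regret bounds \cite{HTA}. Our additive bound uses the fact that the constraint is on the reward itself.

\textbf{Multi-agent Bandits.}
Decentralized algorithms are known for finitely many arms \cite{MKR}, safe linear bandits \cite{AT}, and adversarial linear losses \cite{QZC}. In \cite{AML} the communication time multiplies the leading term. For concave rewards we know of no earlier bound with leading term $d^{3/2}R\sqrt{T/N}$, even without safety.

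\textbf{Borrowed Tools.}
Our optimizer is a variant of the Gaussian online Newton method of \cite{LG23,FHLM}, with the exponential covariance update of \cite{xNES}. The radial extension is adapted from \cite{Mhammedi,FHLM}. Rounding uses the determinant-doubling argument of \cite{AK}. Measurements that stop early appear in \cite{AFHKR}, and growing a safe set by small steps appears in \cite{SGBK}. We prove the versions that we use.

\section{Preliminaries}

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. The letter $C$ and exponents written $O(1)$ denote universal constants. With the parameters of Section~\ref{sec:problem}, set
\[
L=\Big\lceil C_0\log\frac{2dT}{m\delta}\Big\rceil,\qquad \Lambda=dL,\qquad \nu=\frac R{\sqrt N},\qquad \Xi=1+D+\frac{\nu^2}{m^2}.
\]
The universal constant $C_0$ is chosen last. We may therefore assume that $L$ exceeds any given universal constant, and that each of the fixed powers of $\Lambda$ below is at most $e^{L/100}$.

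We use three standard facts. Let $Z\sim\mathcal N(0,I_d)$.
\begin{itemize}
\item[(F1)] If $\Sigma\succeq0$, then $\Prob(Z^\top\Sigma Z>L\tr\Sigma)\le\sqrt2e^{-L/4}$. Indeed, $\E e^{Z^\top\Sigma Z/4}\le\sqrt2$ when $\tr\Sigma=1$.
\item[(F2)] If $\varphi$ is Lipschitz and $v\in\reals^d$, Gaussian integration by parts gives
\[
\E[\varphi(Z)v^\top Z]=\E[v^\top\nabla\varphi(Z)],\qquad
\E[\varphi(Z)((v^\top Z)^2-\|v\|^2)]=\E[(v^\top Z)\,v^\top\nabla\varphi(Z)].
\]
The second quantity is nonnegative when $\varphi$ is convex.
\item[(F3)] Let $(\xi_t)$ be adapted, $\lambda>0$ and $|\lambda\xi_t|\le1$. With probability at least $1-e^{-L}$, for all $t$,
\[
\textstyle\sum_{k\le t}\xi_k\le\sum_{k\le t}\big(\E_k\xi_k+\lambda\E_k\xi_k^2\big)+L/\lambda,
\]
where $\E_k$ conditions on the past. This follows from $e^x\le1+x+x^2$ and Ville's inequality.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

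\subsection{Network Structure}
The agents are the nodes of a connected undirected graph of known diameter $D$. After each round, every agent may send a message to its neighbors. Thus $D$ rounds of flooding deliver one number from each agent to all agents.

\subsection{Local Bandit Problems}
The action set $\calX\subset\reals^d$ is compact and convex with nonempty interior. In round $t$ all agents play the same action $x_t\in\calX$, and agent $i$ observes
\[
r_t^i=f^i(x_t)+\eta^i_t,
\]
where $f^i:\calX\to\reals$ is unknown.

\subsection{Global Objective and Conservative Constraints}
The global reward is $f=\frac1N\sum_if^i$, with maximum $f^*$. The agents know a baseline action $x_b\in\calX$ and a level $\alpha\in(0,1)$. An action $x$ is \emph{safe} if
\begin{equation}
f(x)\ge(1-\alpha)f(x_b).
\end{equation}

\subsection{Action Selection Protocol}
The agents share a random seed. Each computes $x_t$ from the seed, its own observations and the messages it has received, and their choices must agree. Unlike \cite{AML}, we do not assume a coordinator.

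\subsection{Objective}
Fix a horizon $T$ and $\delta\in(0,1)$. An algorithm is \emph{$\delta$-safe} if, on every instance, all its actions are safe with probability at least $1-\delta$. Its regret is $\mathcal R(T)=\sum_{t=1}^T(f^*-f(x_t))$. Rounds spent communicating count toward both safety and regret.

\subsection{Assumptions}

\begin{assumption}[Noise]\label{as:noise}
Given the past and $x_t$, the variables $\eta_t^1,\dots,\eta^N_t$ are independent, have mean zero, and satisfy $\E e^{\lambda\eta^i_t}\le e^{\lambda^2R^2/2}$ for all $\lambda\in\reals$. The number $R>0$ is known.
\end{assumption}

\begin{assumption}[Concave Global Reward]
The function $f$ is continuous and concave, with values in $[0,1]$. Nothing further is assumed about the individual $f^i$.
\end{assumption}

\begin{assumption}[Baseline]\label{as:base}
A number $r_l$ with $0<r_l\le f(x_b)$ is known.
\end{assumption}

The \emph{safety margin} is $m=\alpha r_l$. Every $x$ with $f(x)\ge f(x_b)-m$ is safe.

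\section{Algorithm Description}

We call the algorithm MA-SCN (Multi-Agent Stage-wise Conservative Newton). It consists of a warm-up followed by episodes, each of which reduces a bound on the optimality gap by a constant factor.

\subsection{Frames}
The algorithm keeps an anchor $a\in\calX$, a margin $M$, and a reach $\rho\in(0,1/2]$. Given this \emph{frame}, define
\[
K=a+\rho(\calX-a),\qquad g=f^*-f(a),\qquad
F(x)=\begin{cases}f(a)-f(x),&x\in K,\\+\infty,&x\notin K.\end{cases}
\]
The loss $F$ is convex and lower semicontinuous, and
\begin{equation}\label{eq:minF}
F(a)=0,\qquad -g\le\min F\le-\rho g .
\end{equation}
Playing $x\in K$ incurs regret $g+F(x)$.

\begin{definition}[Valid Frame]
A frame is \emph{valid} if $M\ge m/2$, $f(a)-M\ge f(x_b)-m$, and $\rho g\le M$.
\end{definition}

In a valid frame, $M\le2$ and every $x$ with $F(x)\le M$ is safe.

\subsection{Information Flow and Estimation}
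The routine $\textsc{Measure}(x,\sigma)$ plays $a$ and $x$ for $\lceil4L\nu^2/\sigma^2\rceil$ rounds each. Every agent subtracts its mean reward at $x$ from its mean reward at $a$. These differences are flooded for $D$ rounds while $a$ is played, and their average is returned as an estimate of $F(x)$. All later decisions depend only on these averages and the seed, so the agents agree.

\subsection{Safe Evaluation}
For $0<\sigma\le h\le M/4$ and any $x\in\reals^d$, the routine $\textsc{Probe}(x,h,\sigma)$ estimates $\min(F(x),h)$.
\begin{enumerate}
\item If $x\notin K$, return $h$.
\item Let $J=\lceil8\rho/M\rceil$. For $j=1,\dots,J$, call $\textsc{Measure}(a+\frac jJ(x-a),M/4)$. Return $h$ as soon as a result exceeds $M/2$.
\item For $\sigma'=M/8,M/16,\dots$, let $\hat F=\textsc{Measure}(x,\sigma')$. As soon as $\hat F\ge h+\sigma'$ or $\sigma'\le\sigma$, return $\min(\hat F,h)$.
\end{enumerate}

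\subsection{The Optimizer}
The routine $\textsc{Newton}(\varepsilon)$ minimizes a convex function on $\reals^d$ through an oracle. Set
\[
\beta=\frac1{dL^5},\qquad\gamma=\frac1{dL^4},\qquad n=\Big\lceil\frac{d^3L^{10}}\varepsilon\Big\rceil,\qquad\mu_1=0,\qquad A_1=I.
\]
For $t=1,\dots,n$, draw $Z_t\sim\mathcal N(0,I)$ and put $X_t=\mu_t+A_tZ_t$. Abort if $\|X_t\|>\Lambda^4$. Otherwise obtain the oracle's answer $Y_t$ at $X_t$ and update
\[
\mu_{t+1}=\mu_t-\beta Y_tA_tZ_t,\qquad
A_{t+1}=A_t\exp\!\big(-\tfrac12\beta\gamma Y_t(Z_tZ_t^\top-I)\big).
\]
The output is $\bar\mu=\frac1n\sum_{t\le n}\mu_t$.

\subsection{Rounding a Level Set}
For $0<U\le M/8$, the routine $\textsc{Round}(U)$ finds coordinates in which $\mathcal C=\{F\le U\}$ is well shaped. Choose $b_1,\dots,b_d\in K$ to maximize $|\det(b_1-a,\dots,b_d-a)|$, and start with $v_j=a+U(b_j-a)$. Work in the affine coordinates in which $a=0$ and $v_j=e_j$. Let
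\[
\bar v=\frac1{2d}\sum_je_j,\qquad\pi(x)=\inf\{s>0:\bar v+(x-\bar v)/s\in\mathcal C\}.
\]
To estimate $\pi(x)$, put $\zeta=\Lambda^{-13}$ and call $\textsc{Probe}(\bar v+(x-\bar v)/s,\,2U,\,\zeta U/4)$ for $s=\zeta,2\zeta,\dots$. The estimate is the first $s$ whose result is at most $U+\zeta U/4$.

For each facet $\mathcal S=\{x\in[-3,3]^d:x_j=\pm3\}$, with a fixed sign, do the following.
\begin{enumerate}
\item Run $\textsc{Newton}(\Lambda^{-16})$ on $x\mapsto\Lambda^{-15}[\pi(\Lambda x)+2d\operatorname{dist}(\Lambda x,\mathcal S)]$, using the estimates of $\pi$.
\item Let $x$ be the point of $\mathcal S$ nearest to $\Lambda\bar\mu$, and estimate $\pi(x)$. If the estimate is at most $1.15$, replace $v_j$ by $\bar v+(x-\bar v)/1.2$ and start over in the new coordinates.
\end{enumerate}
The routine ends when no facet causes a replacement.

\subsection{Episode Structure}
Let $c$ be the constant of Lemma~\ref{lem:round} and let $P=\Lambda^{c+2}$. An episode starts from a frame with $\rho=1/2$ and a known bound $w\ge g$. Its parameters are
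\[
W=\Lambda^{53}P^5w,\quad V=\frac W{4L},\quad H=\Lambda^6PW,\quad q=1+\frac1L,\quad\varepsilon=\frac w{2600H}.
\]

\textbf{Coordinates.}
Call $\textsc{Round}(\Lambda^cw)$. This level is far above $w$, which keeps the call cheap. Let $\tau=\Lambda^{-c}/100$. Translate and rescale the resulting coordinates so that the ball of radius $\tau/(2d)$ around $\tau\bar v$ becomes the unit ball. We keep the name $F$ in the new coordinates.

\textbf{Surrogate.}
Let $j\in\{0,\dots,L\}$ be random, with probabilities $p_j\propto2^{-j}$. Note that $1\le q^j\le3$. Define
\begin{equation}\label{eq:surrogate}
G(x)=\inf_{s\ge1}\big[sF(x/s)+(s-1)W\big],\qquad
\Phi(x)=\frac{\E\, G(q^jPx)+\psi(x)}H,
\end{equation}
where $\psi(x)=6PW(\|x\|-1)_+$. The envelope $G$ flattens the steep parts of $F$. Averaging over $j$ makes $\Phi$ large at every point that has a noticeable chance of meeting a steep part.

\textbf{Action Selection.}
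Run $\textsc{Newton}(\varepsilon)$ on $\Phi$. To answer a query $x$, draw $j$, set $z=q^jPx$, and call $\textsc{Probe}(qz,3V,V)$.
\begin{itemize}
\item If the result is below $2V$, let $\hat G=\textsc{Measure}(z,\sqrt{wH/L})$.
\item Otherwise we say that an \emph{alarm} occurs. Let
\[
\hat G=\min_s\Big[s\cdot\textsc{Probe}\Big(\frac zs,\,H,\,\frac V{2\Lambda^{11}P}\Big)+(s-1)W\Big],
\]
where $s$ runs over $1,1+\Lambda^{-8},1+2\Lambda^{-8},\dots$ up to $\Lambda^5P$.
\end{itemize}
The answer is $Y=(\hat G+\psi(x))/H$. At the end of the episode, the new anchor is $\frac12\E[q^j]P\bar\mu$.

\subsection{The Complete Algorithm}
\begin{enumerate}
\item \textbf{Initialization.} Let $a=x_b$ and $M=m$. Let $\rho$ be the largest power of two that is at most $m$.
\item \textbf{Warm-up.} Put $U=M/(\Lambda^{62}P^6)$. Call $\textsc{Round}(U)$ and then $\textsc{Measure}(\bar v,U)$.
\begin{itemize}
\item If the result is at most $-2U$, set $a\gets\bar v$ and $M\gets M+U$, and repeat step 2.
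\item Otherwise, if $\rho<1/2$, double $\rho$ and repeat step 2.
\item Otherwise set $w\gets2\Lambda^2U$ and $M\gets M/2$, and go to step 3.
\end{itemize}
\item \textbf{Episodes.} While $w>w_{\min}:=\max\{L^6d^{3/2}\nu/\sqrt T,\,1/T\}$, run an episode and set $w\gets0.95w$.
\item \textbf{Commitment.} Play $a$ in all remaining rounds.
\end{enumerate}
The algorithm stops after round $T$ wherever it is. If a routine aborts or proposes an action or anchor outside $\calX$, the agents play $x_b$ from then on.

\section{Regret Analysis}

The error of $\textsc{Measure}(x,\sigma)$ is conditionally centered and sub-Gaussian with variance proxy at most $\sigma^2/(2L)$. It exceeds $\sigma$ in absolute value with probability at most $2e^{-L}$. We analyze an \emph{idealized run} in which any such error is replaced by zero. In that run, by Cauchy--Schwarz,
\begin{equation}\label{eq:measure}
|\text{error}|\le\sigma,\qquad|\E[\text{error}\mid\text{past}]|\le\sigma e^{-L/2}.
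\end{equation}
We let steps 1--3 of the idealized run continue beyond round $T$, with zero noise, and we stop the run at the end of any failed call of \textsc{Newton}. Failure is defined in Lemma~\ref{lem:newton}.

The \emph{cost} of a routine is the regret that it incurs. One measurement costs at most
\begin{equation}\label{eq:mcost}
C\,(g+F(x)_+)\,(1+D+L\nu^2/\sigma^2).
\end{equation}
All levels and accuracies used by the algorithm are at least $\min(m,1/T)\Lambda^{-O(1)}\ge e^{-L}$. The lemmas assume this and refer to the idealized run.

\subsection{Main Results}

\begin{lemma}[Safe Evaluation]\label{lem:probe}
In a valid frame, $\textsc{Probe}(x,h,\sigma)$ plays only actions with $F\le M$ and returns $\min(F(x),h)$ to within $\sigma$. It makes at most $\lceil 8\rho/M\rceil+CL$ measurements and costs at most
\[
CL\,\Xi+C\big(g+\min(F(x)_+,h)\big)L\nu^2/\sigma^2 .
\]
\end{lemma}

\begin{lemma}[Optimization with Self-bounded Errors]\label{lem:newton}
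Let $\Phi:\reals^d\to\reals$ be convex and $1$-Lipschitz, with a minimizer in the unit ball. Put $\Delta=\Phi-\min\Phi$ and let $e^{-L/100}\le\varepsilon\le1$. Suppose that for each query with $\|x\|\le\Lambda^4$ the answer satisfies, given the past,
\begin{equation}\label{eq:oracle}
|Y|\le1,\qquad|\E Y-\Phi(x)|\le\Lambda^{-5}(\Delta(x)+\varepsilon),\qquad\E Y^2\le\Delta(x)+\varepsilon .
\end{equation}
Then the queries made by $\textsc{Newton}(\varepsilon)$ satisfy
\[
\E\sum_t\big(\Delta(X_t)+\varepsilon\big)\le Cd^3L^{10}.
\]
Say that the call \emph{fails} if it aborts or if $\Delta(\bar\mu)>26\varepsilon$. It fails with probability at most $e^{-L/10}$.
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
There is a universal $c\ge1$ with the following property. In a valid frame, $\textsc{Round}(U)$ makes at most $\Lambda^c$ probes and costs at most $\Lambda^c(\Xi+(g+U)\nu^2/U^2)$. Its calls of \textsc{Newton} satisfy the hypotheses of Lemma~\ref{lem:newton}. If none fails, then in the final coordinates:
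\begin{enumerate}
\item[(i)] $F(\bar v)\le U/2$, the ball of radius $1/(2d)$ around $\bar v$ lies in $\mathcal C$, and $\mathcal C\subset[-3,3]^d$;
\item[(ii)] if $F(\bar v)\ge-3U$, then $\rho g\le\Lambda^2U$.
\end{enumerate}
\end{lemma}

\begin{lemma}[The Envelope]\label{lem:env}
Suppose that $F\ge-w$ everywhere and $F\le w$ on the unit ball. Then:
\begin{enumerate}
\item[(i)] $G$ is convex and $2W$-Lipschitz, and $-w\le G(x)\le\min\{F(x),\,w+2W\|x\|\}$. The infimum in \eqref{eq:surrogate} is attained at some $s\le2+3\|x\|$.
\item[(ii)] If $F(qx)\le3V$, then $G(x)=F(x)$.
\item[(iii)] For every $x$, $\min(F(x),3V)\le G(qx)+2w$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One Episode]\label{lem:episode}
Suppose that an episode starts in a valid frame with $\rho=1/2$, $g\le w$ and $H\le M/4$. Then it plays only actions with $F\le M$, makes $\Lambda^{O(1)}$ probes and oracle queries, and has expected cost at most
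\[
Cd^3L^{12}\nu^2/w+\Lambda^{O(1)}\Xi .
\]
Its calls of \textsc{Newton} satisfy the hypotheses of Lemma~\ref{lem:newton}. If none fails, the new anchor has gap at most $0.95w$.
\end{lemma}

\begin{theorem}[Regret of MA-SCN]\label{thm:upper}
Under Assumptions~\ref{as:noise}--\ref{as:base}, MA-SCN is $\delta$-safe and
\begin{equation}
\E\,\mathcal R(T)\le CL^6d^{3/2}R\sqrt{\frac TN}+(dL)^C\Big(\frac{R^2}{Nm^2}+D+1\Big).
\end{equation}
With probability at least $1-\delta$, it makes at most $(dL)^C$ probes, and at most $(dL)^C/m$ changes of action and communication phases.
\end{theorem}

The factor $1/m$ in the last count comes from the short steps inside each probe. For a fixed margin, the count is polynomial in $d$ and $\log T$, which is the sense of the statement in the abstract.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\calX=[0,1]^d$, $x_b=0$ and $r_l=1/2$, and let the noise be Gaussian with variance $R^2$. Let $\delta\le1/4$ and $2m\le\kappa\le1/5$. For every connected graph and every $\delta$-safe algorithm, there is an instance with $f^*-f(x_b)\le\kappa$ on which
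\begin{equation}\label{eq:lower}
\E\,\mathcal R(T)\ge\frac1C\min\Big\{\kappa T,\ R\sqrt{\frac TN}+\frac{R^2}{Nm^2}+D\Big\}.
\end{equation}
\end{theorem}

\textbf{Orders of Magnitude and Intuition.}
If the baseline has gap at most $\kappa$, every safe action in Theorem~\ref{thm:lower} has regret at most $\kappa+m$ when $f(x_b)=r_l$, and MA-SCN respects this bound for any $f(x_b)$. Hence, for fixed $d$ and $N\ge2$, the right side of \eqref{eq:lower} is the minimax regret up to logarithmic factors.

\textbf{Gain from collaboration.}
Both statistical terms depend on the noise only through $R/\sqrt N$. The range of the reward does not enter the leading term.

\textbf{Cost of communication.}
The graph enters additively. The upper bound uses only that flooding takes $D$ rounds. It therefore also covers a time-varying graph that is connected in every round, with $D=N-1$.

\textbf{Price of safety.}
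The price is of order $R^2/(Nm^2)$, and it does not decrease with the baseline's gap. A small slope makes each round cheap, but it also makes the margin grow slowly, and these effects cancel.

\subsection{Proofs}

\textbf{Proof of Lemma~\ref{lem:probe}.}
The case $x\notin K$ is immediate. Write $x=a+\rho(y-a)$ with $y\in\calX$, and let $x_j=a+\frac jJ(x-a)$. Since $\rho\le1/2$, we have $x_{j+1}=(1-\lambda)x_j+\lambda y$ with $\lambda\le2\rho/J\le M/4$. Concavity and $0\le f\le1$ give $F(x_{j+1})\le F(x_j)+M/4$.

Step 2 continues past $x_j$ only if $F(x_j)\le3M/4$, so every action played has $F\le M$. If step 2 returns at $x_j$, then $F(x_j)>M/4\ge h$. Convexity and $F(a)=0$ then give $F(x)>h$, so the output is exact. The output of step 3 is accurate by \eqref{eq:measure}.

Validity gives $J(g+M)\le15$, so step 2 costs at most $CL\Xi$ by \eqref{eq:mcost}. Step 3 makes at most $CL$ measurements, all with $\sigma'\ge\sigma/2$. The measurement at accuracy $\sigma'$ is made only if $F(x)\le h+6\sigma'$, in which case
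\[
F(x)_+\le\min(F(x)_+,h)\,(1+6\sigma'/h).
\]
Since $h\ge\sigma$, we have $\sum_{\sigma'}(1+6\sigma'/h)/\sigma'^2\le C/\sigma^2$. Summing \eqref{eq:mcost} proves the cost bound.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:newton}.}
Draw a comparator $y$, independently of the run, uniformly from the ball of radius $\varepsilon$ around a minimizer in the unit ball. Then $\Delta(y)\le\varepsilon$ and $\|y\|\le2$. Let $\E_t$ condition on $y$ and on the history before $Z_t$. Define
\[
u_t=A_t^{-1}(y-\mu_t),\qquad\Delta_t=\E_t\Delta(X_t),\qquad
\Psi_t=\tfrac12\|u_t\|^2+\tfrac4\gamma\log\det A_t+\tfrac L\gamma\|A_t\|_F^2 .
\]
Call step $t$ \emph{regular} if $\|u_t\|\le dL^3$ and $\|A_t\|_F^2\le\Lambda$. Call $Z_t$ \emph{typical} if
\[
\|Z_t\|^2\le\Lambda,\qquad(u_t^\top Z_t)^2\le L\|u_t\|^2,\qquad\|A_tZ_t\|^2\le L\|A_t\|_F^2 .
\]
By (F1), $Z_t$ is atypical with conditional probability at most $5e^{-L/4}$. At a regular step with typical $Z_t$, the query $X_t=y+A_t(Z_t-u_t)$ has norm at most $\Lambda^4$, so there is no abort.

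\emph{Change of the potential.}
Consider such a step and drop the index $t$. Put $b=\beta Y$, $S=ZZ^\top-I$ and $v=u+bZ$. Since $b\gamma S$ has operator norm at most $1$,
\[
\|u_{t+1}\|^2=v^\top e^{b\gamma S}v\le\|v\|^2+b\gamma\,v^\top Sv+b^2\gamma^2\|Sv\|^2 .
\]
We have $SZ=(\|Z\|^2-1)Z$, and each of $\gamma|u^\top Z|$, $\gamma\|u\|$ and $|b|\Lambda$ is at most $1$. It follows that
\[
\|v\|^2\le\|u\|^2+2b\,u^\top Z+b^2\Lambda,\qquad
b\gamma\,v^\top Sv\le b\gamma\,u^\top Su+3b^2\Lambda,\qquad\gamma\|Sv\|\le3\sqrt\Lambda .
\]
The quantity $\log\det A$ changes by exactly $-\frac12b\gamma\tr S$. Also,
\[
\|A_{t+1}\|_F^2=\tr(Ae^{-b\gamma S}A^\top)\le\|A\|_F^2-b\gamma\tr(ASA^\top)+b^2\gamma^2\tr(AS^2A^\top),
\]
and $\tr(AS^2A^\top)=(\|Z\|^2-2)\|AZ\|^2+\|A\|_F^2\le2d^2L^3$. Adding the three contributions gives
\begin{equation}\label{eq:step}
\Psi_{t+1}-\Psi_t\le bQ+7b^2\Lambda,\qquad
Q=u^\top Z+\tfrac\gamma2u^\top Su-2\tr S-L\tr(ASA^\top).
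\end{equation}
Regularity and typicality also give $|Q|\le1/\gamma$.

\emph{Use of convexity.}
Fix a regular step and let $\varphi(z)=\Phi(\mu+Az)$. For $p\in\{0,u\}$ put
\[
B_p=\varphi(p)-\varphi(Z)-\nabla\varphi(Z)^\top(p-Z)\ge0 .
\]
Note that $B_0-B_u$ differs from $u^\top\nabla\varphi(Z)$ by a constant. By (F2) and Jensen's inequality,
\begin{align*}
\E_t[\varphi(Z)(u^\top Z-\tr S)]&=\varphi(u)-\E_t\varphi(Z)-\E_tB_u,\\
\E_t[\varphi(Z)\tr S]&=\E_tB_0+\E_t\varphi(Z)-\varphi(0)\ \ge\ \E_tB_0,\\
\E_t[\varphi(Z)\,u^\top Su]&=\E_t[(u^\top Z)(B_0-B_u)],\\
\E_t[\varphi(Z)\tr(ASA^\top)]&\ge0 .
\end{align*}
Since $\varphi(u)-\E_t\varphi(Z)\le\varepsilon-\Delta_t$, these relations give
\[
\E_t[\varphi(Z)Q]\le\varepsilon-\Delta_t+\E_t\big[(\tfrac\gamma2|u^\top Z|-1)(B_0+B_u)\big].
\]
The last integrand is nonpositive for typical $Z$. Both it and $\varphi(Z)Q$ have second moments $\Lambda^{O(1)}$, because the step is regular and $|\Phi(0)|\le2$ by \eqref{eq:oracle}. By Cauchy--Schwarz, atypical $Z$ contribute at most $\Lambda^{O(1)}e^{-L/8}\le\varepsilon$ in total. Therefore
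\begin{equation}\label{eq:drift}
\E_t[\Phi(X_t)\,Q\,\mathbf 1_{\rm typical}]\le2\varepsilon-\Delta_t .
\end{equation}

\emph{Concentration.}
Let $\xi_t=bQ+7b^2\Lambda$ if step $t$ is reached, is regular and has typical $Z_t$. Let $\xi_t=0$ otherwise. In the first case $|\xi_t|\le2\beta|Y_t|/\gamma$. At a regular step, \eqref{eq:oracle} and \eqref{eq:drift} give
\[
\E_t\xi_t+\frac\gamma d\,\E_t\xi_t^2
\le\beta(2\varepsilon-\Delta_t)+\beta\Big(\frac{\Lambda^{-5}}\gamma+7\beta\Lambda+\frac{4\beta}{\gamma d}\Big)(\Delta_t+\varepsilon)
\le\beta\big(3\varepsilon-\tfrac12\Delta_t\big).
\]
Apply (F3) with $\lambda=\gamma/d$, and write $\Gamma=L/\lambda=d^2L^5$.

We also need a lower bound on the determinant. Since $y$ is independent of the run, a comparison of volumes shows that, for each $t$,
\[
\Prob\big(\det A_t<e^{-dL}\text{ and }\|u_t\|\le2dL^3\big)\le e^{-dL}(2dL^3/\varepsilon)^d\le e^{-L/2}.
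\]
As $n\le e^{L/20}$, there is an event of probability at least $1-e^{-L/10}$ on which none of these determinant events occurs, every $Z_t$ is typical, and the bound of (F3) holds.

\emph{Induction.}
Work on that event. Step 1 is regular. Suppose that steps $1,\dots,t$ are regular. Then $\|u_{t+1}\|\le e^{1/2}(dL^3+1)\le2dL^3$, so $\frac4\gamma\log\det A_{t+1}\ge-4\Gamma$. We have $\Psi_1\le2\Gamma$ and $3\beta\varepsilon n\le6\Gamma$. Summing \eqref{eq:step} yields
\[
\tfrac12\|u_{t+1}\|^2+\tfrac L\gamma\|A_{t+1}\|_F^2+\tfrac\beta2\sum_{k\le t}\Delta_k\le13\Gamma .
\]
Thus $\|u_{t+1}\|^2\le26d^2L^5$ and $\|A_{t+1}\|_F^2\le13d$, so step $t+1$ is regular.

Taking $t=n$ gives $\sum_t\Delta_t\le26d^3L^{10}\le26\varepsilon n$. Jensen's inequality gives $\Delta(\bar\mu)\le26\varepsilon$. Finally, every query that is made has $\Delta(X_t)\le2\Lambda^4$. Hence
\[
\E\sum_t\Delta(X_t)\le\E\sum_t\min(\Delta_t,2\Lambda^4)\le26\varepsilon n+2\Lambda^4ne^{-L/10}\le27\varepsilon n .
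\]
Since $\varepsilon n\le2d^3L^{10}$, the lemma follows.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:round}.}
Initially every $v_j$ lies in $\mathcal C$, since $F(a)=0$ and $F\le1$ on $K$. While this holds, $\mathcal C$ contains the simplex with vertices $0,e_1,\dots,e_d$. Thus $F(\bar v)\le U/2$ and $\mathcal C$ contains the ball of radius $1/(2d)$ around $\bar v$. The gauge $\pi$ is therefore convex and $2d$-Lipschitz.

Let $s$ be the estimate of $\pi(x)$. Every trial value that is at least $\pi(x)$ is accepted, so $s\le\pi(x)+\zeta$. Acceptance implies $F(\bar v+(x-\bar v)/s)\le U+\zeta U/2$. Convexity and $F(\bar v)\le U/2$ then give $\pi(x)\le(1+\zeta)s$. Hence
\[
|s-\pi(x)|\le\zeta(1+\pi(x)).
\]
For $\|x\|\le\Lambda^5$ we have $\pi(x)+2d\operatorname{dist}(x,\mathcal S)\le\Lambda^6$, so the estimation error is at most $\Lambda^{-6}$. The answers given to \textsc{Newton} thus have size at most $\Lambda^{-8}$ and error at most $\Lambda^{-21}$. This proves \eqref{eq:oracle} with $\varepsilon=\Lambda^{-16}$.

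Projection onto $\mathcal S$ does not increase $\pi+2d\operatorname{dist}(\cdot,\mathcal S)$. So the function passed to \textsc{Newton}, which is $1$-Lipschitz, has a minimizer in the unit ball. Unless the call fails, the projected output satisfies
\[
\pi(x)\le\min_{\mathcal S}\pi+26/\Lambda\le\min_{\mathcal S}\pi+0.1 .
\]

If a replacement occurs, then $\pi(x)\le1.2$, so the new point lies in $\mathcal C$. Its $j$th coordinate exceeds $2$ in absolute value, so the determinant of the spanning vectors at least doubles. That determinant starts at $U^d$ times its largest possible value. There are therefore at most $d\log_2(1/U)\le2\Lambda$ replacements. The routine makes $\Lambda^{O(1)}$ probes in all, and Lemma~\ref{lem:probe} gives the cost bound.

If a facet causes no replacement, then $\pi(x)>1.1$, so $\min_{\mathcal S}\pi>1$ and $\mathcal C$ misses that facet. At termination the convex set $\mathcal C$ contains $0$ and misses every facet. This proves (i).

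For (ii), let $y\in\mathcal C$ minimize $F$. Put $k=8d^{3/2}$ and $z=\bar v-(y-\bar v)/k$. Since $\|y-\bar v\|\le4\sqrt d$, we have $z\in\mathcal C$. Convexity gives
\[
F(y)\ge(1+k)F(\bar v)-kF(z)\ge-(3+4k)U\ge-\Lambda^2U .
\]
Now apply \eqref{eq:minF}.\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:env}.}
\emph{(i)} The map $(x,s)\mapsto sF(x/s)$ is jointly convex, so $G$ is convex. For all $s\ge1$,
\begin{equation}\label{eq:coercive}
sF(x/s)+(s-1)W\ge-w+(s-1)(W-w).
\end{equation}
This gives the lower bound. The upper bounds follow by taking $s=1$ and $s=\max(1,\|x\|)$. A convex function that is bounded above by $w+2W\|x\|$ is $2W$-Lipschitz. Lower semicontinuity and \eqref{eq:coercive} show that the infimum is attained, with $(s-1)(W-w)\le2w+2W\|x\|$.

\emph{(ii)} Let $s\ge1$. Comparing slopes of the convex function $t\mapsto F(tx)$ on $[1/s,1]$ and $[1,q]$ gives
\[
F(x)-F(x/s)\le(1-1/s)\,L(3V+w).
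\]
Multiplying by $s$, and using $w+L(3V+w)\le4LV=W$, we get $sF(x/s)\ge F(x)-(s-1)W$.

\emph{(iii)} Let $s$ attain the infimum for $G(qx)$. If $s\ge q$, then \eqref{eq:coercive} gives $G(qx)+w\ge(W-w)/L\ge3V$. If $s<q$, then $x$ lies between $0$ and $qx/s$. Since $sF(qx/s)\le G(qx)$, we get
\[
F(x)\le\max\{F(0),F(qx/s)\}\le\max\{w,G(qx)\}\le G(qx)+2w .
\]
\hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:episode}.}
\emph{Geometry.}
By Lemma~\ref{lem:round}, rounding costs at most $\Lambda^c\Xi+2\nu^2/w$. In the new coordinates, convexity gives $F\le\tau\Lambda^cw=w/100$ on the unit ball. By \eqref{eq:minF}, $F\ge-w$ everywhere, so Lemma~\ref{lem:env} applies. A minimizer $y^*$ of $F$ satisfies
\[
\|y^*\|\le8d^{3/2}/\tau\le P,\qquad F(y^*)\le-g/2 .
\]
The function $x\mapsto\E G(q^jPx)$ is $6PW$-Lipschitz. Hence $\Phi$ is convex and $1$-Lipschitz, and has a minimizer in the unit ball. Evaluating at $y^*/(3P)$, and using $G\le F$ and $q^j/3\in[1/3,1]$, gives
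\begin{equation}\label{eq:minPhi}
H\min\Phi\le-g/6+w/100 .
\end{equation}
In particular, with $\Delta=\Phi-\min\Phi$,
\begin{equation}\label{eq:level}
\E G(q^jPx)+\psi(x)\le H\Delta(x)+w .
\end{equation}

\emph{Alarms are charged to the optimizer.}
Fix a query $x$ with $\|x\|\le\Lambda^4$, and let $z=q^jPx$. Define
\[
\chi=\min(F(qz),3V)+w\in[0,4V].
\]
An alarm implies $\chi\ge V$. Lemma~\ref{lem:env}(iii) gives $\chi\le G(q^{j+2}Px)+3w$. We have $p_j=4p_{j+2}$ for $j\le L-2$, and $G+3w\ge0$. The two remaining values of $j$ contribute at most $16V2^{-L}\le w$ to $\E\chi$. By \eqref{eq:level},
\begin{equation}\label{eq:chi}
V\,\Prob(\text{alarm})\le\E\chi\le4H\Delta(x)+17w\le CH(\Delta(x)+\varepsilon).
\end{equation}

\emph{Accuracy of the answers.}
If there is no alarm, then $F(qz)<3V$. Lemma~\ref{lem:env}(ii) gives $G(z)=F(z)$. Moreover $F(z)\le\max(w,F(qz))\le M$, so $z$ may be played. By \eqref{eq:measure}, $\hat G$ has error at most $\sigma:=\sqrt{wH/L}$ and bias at most $\sigma e^{-L/2}$.

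If there is an alarm, we claim that $|\hat G-G(z)|\le\Lambda^{-6}V$. There are three sources of error.
\begin{itemize}
\item Capping $F$ at $H$ cannot bring any term below $G(z)$, because $H\ge G(z)$.
\item The optimal $s$ is at most $2+9P\Lambda^4$, so it lies within the range of the grid. For $s'\ge s$, convexity gives $s'F(z/s')\le sF(z/s)+(s'-s)F(0)$. Rounding $s$ up to the grid therefore adds at most $2W\Lambda^{-8}\le\Lambda^{-6}V/2$.
\item The probes contribute at most $\Lambda^5P\cdot V/(2\Lambda^{11}P)=\Lambda^{-6}V/2$.
\end{itemize}
This proves the claim. Together with \eqref{eq:chi}, it gives
\[
|\E Y-\Phi(x)|\le C\Lambda^{-6}(\Delta(x)+\varepsilon)+e^{-L/2}\le\Lambda^{-5}(\Delta(x)+\varepsilon).
\]

Each of $|G(z)|$, $\psi(x)$ and $V$ is at most $H/\Lambda$, and $\sigma\le H/\sqrt L$. Hence $|Y|\le1$. Since $|G|\le G+2w$, we also have
\[
H^2Y^2\le4\big(\sigma^2+V^2\mathbf 1_{\rm alarm}+G(z)^2+\psi(x)^2\big)
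\le\frac{4wH}L+\frac{4H}\Lambda\big(\chi+G(z)+2w+\psi(x)\big).
\]
By \eqref{eq:level} and \eqref{eq:chi}, $\E Y^2\le C(\Delta(x)+\varepsilon)/L\le\Delta(x)+\varepsilon$. So \eqref{eq:oracle} holds. As $1/\varepsilon=\Lambda^{O(1)}$, the numbers of queries and probes are $\Lambda^{O(1)}$.

\emph{Cost.}
Apart from a term $\Lambda^{O(1)}\Xi$, a query has three costs.
\begin{itemize}
\item The first probe costs at most $C(w+\chi)L\nu^2/V^2$, by Lemma~\ref{lem:probe}.
\item Without an alarm we have $F(z)_+\le w+\chi$, so the measurement costs at most $C(w+\chi)L^2\nu^2/(wH)$.
\item An alarm triggers at most $2\Lambda^{13}P$ probes, each costing at most $CHL\nu^2\Lambda^{22}P^2/V^2$. Since $H=4L\Lambda^6PV$ and $\chi\ge V$, their total is at most $\chi\Lambda^{44}P^4\nu^2/V^2$.
\end{itemize}
The choice of $W$ ensures $V^2\ge\Lambda^{44}P^4wH$. So each of the three costs is at most $C(w+\chi)L^2\nu^2/(wH)$. By \eqref{eq:chi}, the expected cost of the query is at most
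\[
C(\Delta(x)+\varepsilon)L^2\nu^2/w+\Lambda^{O(1)}\Xi .
\]
Summing over the queries with Lemma~\ref{lem:newton} gives the stated cost.

\emph{Progress.}
Let $\bar z=\E[q^j]P\bar\mu$. If the call does not fail, Jensen's inequality and \eqref{eq:minPhi} give
\[
G(\bar z)\le H\Phi(\bar\mu)\le-g/6+w/50 .
\]
By \eqref{eq:coercive}, the optimal $s$ for $\bar z$ is at most $2$. Therefore
\[
F(\bar z/2)\le\tfrac s2F(\bar z/s)+(1-\tfrac s2)F(0)\le\tfrac12G(\bar z)+\tfrac w{100}\le-\tfrac g{12}+\tfrac w{50}.
\]
The new anchor $\bar z/2$ thus lies in $K$ and has gap at most $\frac{11}{12}w+\frac1{50}w\le0.95w$.\hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:upper}.}
\emph{Warm-up.}
The first frame is valid because $g\le1$ and $\rho\le m$. If the anchor moves, then $F(\bar v)\le-U$. So $f(a)-M$ does not decrease, $g$ decreases, and the frame stays valid. If the anchor does not move, then $F(\bar v)\ge-3U$, and Lemma~\ref{lem:round}(ii) gives $\rho g\le\Lambda^2U\le M/2$. Doubling $\rho$ therefore preserves validity.

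Each move multiplies $M$ by $1+\Lambda^{-62}P^{-6}$, and $m\le M\le2$. The reach doubles at most $CL$ times. So the warm-up has $\Lambda^{O(1)}$ iterations. Each has $U\ge m\Lambda^{-O(1)}$, so the total cost is $\Lambda^{O(1)}\Xi$. Let $M_0$ be the margin before it is halved. The warm-up ends with
\[
g\le w_0:=2M_0/(\Lambda^{60}P^6),\qquad f^*-M_0\ge f(x_b)-m .
\]

\emph{Episodes.}
Every anchor with gap at most $w_0\le M_0/2$ forms a valid frame with $M=M_0/2$ and $\rho=1/2$. For $w\le w_0$ we have $H=\Lambda^{59}P^6w\le M/4$. By induction, Lemma~\ref{lem:episode} applies to every episode. There are at most $CL$ episodes, and their values of $w$ decrease geometrically. Their total expected cost is at most
\[
Cd^3L^{12}\nu^2/w_{\min}+\Lambda^{O(1)}\Xi\le CL^6d^{3/2}\nu\sqrt T+\Lambda^{O(1)}\Xi .
\]
The commitment step costs at most $Tw_{\min}\le L^6d^{3/2}\nu\sqrt T+1$.

\emph{The real run.}
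The idealized run makes $\Lambda^{O(1)}$ probes and calls of \textsc{Newton}, and hence $\Lambda^{O(1)}/m$ measurements. The probability that it corrects a measurement or has a failed call is at most
\[
\Lambda^{O(1)}\big(e^{-L}/m+e^{-L/10}\big)\le e^{-L/20}\le m\delta/T .
\]
Outside this event, the real and idealized runs agree through round $T$, and every action satisfies $f(x_t)\ge f(x_b)-m$. The event adds at most $m\delta$ to the expected regret.\hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}.}
All rewards below depend only on the first coordinate, which we call $x$. Let $J=\lfloor1/(5\kappa)\rfloor\ge1/(10\kappa)$ and $z_j=5mj$, so that $z_J\le m/\kappa\le1/2$. Define
\[
f_0(x)=\tfrac12+\kappa x,\qquad f_j(x)=f_0(x)-\tfrac12(x-z_{j-1})_+\quad(1\le j\le J).
\]
These functions are concave, take values in $[0,1]$, and equal $1/2$ at the baseline. For $x\ge z_j$ we have $f_j(x)\le\frac12+m-\frac52m$, so such actions are unsafe under $f_j$.

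Let $\tau_j$ be the first round whose action is at least $z_j$, with $\tau_j=\infty$ if there is none. Thus $\tau_0=1$. Let $\Prob_0$ refer to the instance in which every agent has reward $f_0$. Under $\Prob_0$, each round before $\tau_J$ costs at least $\kappa/2$.

\emph{Safety term.}
If $\Prob_0(\tau_J\le T)<1/2$, the expected regret is at least $\kappa T/4$. Otherwise, compare $\Prob_0$ with the instance in which every agent has reward $f_j$. The event $\{\tau_j\le T\}$ has probability at least $1/2$ in the first instance and at most $1/4$ in the second. It is determined by the seed and the observations before $\tau_j$.

Before $\tau_j$, the two rewards differ only on $[z_{j-1},z_j)$, and by at most $5m/2$. Let $n_j$ count the plays in this interval before $\tau_j$. The chain rule for relative entropy and Pinsker's inequality give
\[
\E_0[n_j]\,\frac{(5m/2)^2}{2\nu^2}\ge\frac18 .
\]
The intervals are disjoint, so the expected regret is at least $J\cdot\frac\kappa2\cdot\frac{\nu^2}{25m^2}\ge\frac{\nu^2}{500m^2}$.

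\emph{Communication term.}
Choose agents $i$ and $i'$ at distance $D$. Give agent $i'$ the local reward $f_0-\frac N2(x-z_{j-1})_+$ and give all other agents $f_0$. The global reward is then $f_j$. Couple this instance with $\Prob_0$ by using the same seed and noise.

No observation differs before round $\tau_{j-1}$, and a difference at $i'$ needs $D$ rounds to affect the choice of $i$. Hence the actions agree in all rounds before $\tau_{j-1}+D$. Call $j$ \emph{fast} if $\tau_j\le T$ and $\tau_j<\tau_{j-1}+D$. Safety implies $\Prob_0(j\text{ is fast})\le1/4$.

By Markov's inequality, with probability at least $1/2$ at most $J/2$ indices are fast. In that case either $\tau_J=\infty$ or $\tau_J-1\ge JD/2$. The expected regret is therefore at least $\min\{\kappa T/4,\,D/80\}$.

\emph{Learning term.}
Give all agents the reward $\frac12+\epsilon x$, or give all agents $\frac12-\epsilon x$, where $\epsilon=\min\{\kappa,\nu/(4\sqrt T)\}$. The relative entropy between the two histories is at most $2T\epsilon^2/\nu^2\le1/8$, so their total variation distance is at most $1/4$. The two expected regrets therefore sum to at least $3\epsilon T/4$.

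The largest of the three bounds is at least the right side of \eqref{eq:lower}.\hfill$\square$

\section{Conclusion}

For concave rewards, a network can respect a stage-wise baseline constraint, gain the full factor $\sqrt N$ from collaboration, and keep the best published leading term of the unconstrained problem. Safety and communication add terms of order $R^2/(Nm^2)$ and $D$, up to factors polynomial in $d$ and logarithms, and both terms are necessary.

The dependence on the dimension is not settled. The leading term inherits the gap between $d^{4/3}$ and $d^{3/2}$ from the unconstrained problem, and any improvement of the factor $d^3$ in Lemma~\ref{lem:newton} would carry over. The polynomial in the additive term has a large degree that we have not tried to reduce, so the algorithm is not practical as stated. We have also assumed a fixed baseline action, whereas \cite{AML} allows the baseline to change with time.

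\end{document}
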